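# Inductive Feasibility: Beating the Greedy Bound β(k−1)+1 Is NP-Hard for All β ≥ 2 and k ≥ 3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the vertices of a graph are ordered so that no vertex has more than $\beta$ pairwise non-adjacent earlier neighbors. A vertex set is inductively feasible for $\lambda$ colors if each member has fewer than $\lambda$ earlier neighbors in the set. This easily checked condition implies $\lambda$-colorability, and every $k$-colorable set satisfies it when $\lambda=\beta(k-1)+1$. We ask whether another polynomial-time test can do the same with a smaller $\lambda$. For all $\beta\ge2$ and $k\ge3$ the answer is no unless P = NP: even with the ordering given, it is NP-hard to distinguish chromatic number at most $k$ from chromatic number $\beta(k-1)+1$. The proof is a reduction from the recently established hardness of coloring 3-colorable graphs with constantly many colors. Assuming P ≠ NP and $k\ge 3$, we also find the least possible $\lambda$ in two related settings. It is $\mu k$ for graphs partitioned into $\mu$ cocomparability graphs. It is $(1+o(1))\gamma(k-1)$ for orientations with inward local independence number $\gamma$, provided that $\log k=o(\log\gamma)$.

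**Keywords:** Coloring, inductive feasibility, hardness of approximation, channel assignment.

## 1 Introduction

Let $G=(V,E)$ be a graph with chromatic number $\chi(G)$. An ordering of $V$ has *backward local independence number* (BLIN) at most $\beta$ if no vertex has $\beta+1$ pairwise non-adjacent earlier neighbors. An orientation of $G$ has *inward local independence number* (ILIN) at most $\gamma$ if no vertex has $\gamma+1$ pairwise non-adjacent in-neighbors.

Wan, Yuan, Mao, Wang and Wang [10] use these parameters to approximate the problem **Maximum-Weighted λ-Colorable Subgraph (λ-MWCS)**. Since $\lambda$-colorability is hard to check, their algorithms replace it by a stronger condition. A set $F\subseteq V$ is *inductively feasible* for $\lambda$ colors if each $v\in F$ has fewer than $\lambda$ earlier neighbors in $F$. The greedy coloring of such a set uses at most $\lambda$ colors.

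A substitute for colorability is useful to the extent that it accepts many sets. For integers $k\le\lambda$, a *$(k,\lambda)$-test* is a polynomial-time algorithm that accepts every $k$-colorable input and rejects every input that is not $\lambda$-colorable. The *threshold* of a class of inputs at $k$ is the least $\lambda$ for which the class has a $(k,\lambda)$-test. All parameters are fixed constants. Our classes are closed under taking induced subgraphs, so testing a set $F$ is the same task as testing a whole graph.

In a $k$-colorable graph, the neighbors of a vertex split into $k-1$ independent sets. This gives the first two of the following known bounds.

- Given an ordering with BLIN at most $\beta$, each vertex of a $k$-colorable graph has at most $\beta(k-1)$ earlier neighbors. So inductive feasibility is a $(k,\beta(k-1)+1)$-test. This underlies the $\beta$-approximation for coloring of Ye and Borodin [11].
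- Given an orientation with ILIN at most $\gamma$, every subgraph of a $k$-colorable graph has a vertex of degree at most $2\gamma(k-1)$. So inductive feasibility in a smallest-last ordering is a $(k,2\gamma(k-1)+1)$-test; see Kammer and Tholey [6].
- Given a partition of $V$ into $\mu$ groups that induce cocomparability graphs, the $k$-colorability of each group can be decided by the flow algorithm of [10]. This is a $(k,\mu k)$-test.

Inductive feasibility only counts neighbors. A better test might use augmenting paths, semidefinite programming or exhaustive local search. The natural question is therefore: *is inductive feasibility the best tractable substitute for colorability?* We have not found this question, or a lower bound matching the first bound above, in the literature; see [1] for a survey of these graph classes. Hardness is known for graphs of bounded degree [4], but such graphs cannot give the matching bound. For fixed $k$ and maximum degree $\Delta$, searching for a clique of size $k+1$ is already a $(k,o(\Delta))$-test [2].

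We prove the following for every $k\ge3$, assuming P ≠ NP. The threshold at $k\le2$ is trivially $k$.

- For orderings with BLIN at most $\beta$, where $\beta\ge 2$, the threshold is exactly
$$\beta(k-1)+1 .$$
Thus no polynomial-time test saves even one color over inductive feasibility. This is our main result.
- For orientations with ILIN at most $\gamma$, where $\gamma\ge2$, the threshold is at least $\gamma(k-1)+1$. It is at most $\lceil(1+\varepsilon)\gamma(k-1)\rceil$ when $0<\varepsilon\le1$ and $\gamma\ge k^{c/\varepsilon^4}$, for an absolute constant $c$. In this range the factor 2 is unnecessary.
- For partitions into $\mu\ge2$ cocomparability graphs, the threshold is exactly $\mu k$.

Our reductions start from the hardness of coloring 3-colorable graphs with any constant number of colors [3, 9]. That theorem gives no relation between the number of colors and the BLIN, and our work is to make this relation exact. The basic construction adapts Zykov's [12]. Labeling vertices by the colors of their gadgets is a standard device in approximate coloring, used for instance in [8]. For fixed $k$, the graph-theoretic bound behind the upper bound for orientations is due to Kostochka and Stiebitz [7].

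Section 2 describes the basic construction. Sections 3, 4 and 5 treat orderings, orientations and cocomparability groups, respectively. Section 6 gives consequences for **λ-MWCS** and channel assignment.

## 2 Preliminaries

We use the following theorem.

**Fact 1** ([3]; [9, Corollary of the main theorem]). *For every fixed $C\ge3$, it is NP-hard to distinguish graphs $G$ with $\chi(G)\le3$ from graphs with $\chi(G)>C$.*

The proof in [3] combines the 4-to-1 Games theorem with reductions from [5, 8]. The proof in [9] starts from Label Cover. We exploit a large chromatic number in one way only: if $\chi(G)>C$ and the vertices of $G$ receive at most $C$ labels, then two adjacent vertices have the same label.

A *$(\beta,\lambda)$-graph* is a graph with a vertex ordering in which each vertex has at most $\lambda$ earlier neighbors, and these neighbors can be partitioned into at most $\beta$ cliques. Its ordering has BLIN at most $\beta$, and it is inductively feasible for $\lambda+1$ colors.

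Let $X$ be a graph. Its *$(\beta,\lambda)$-unfolding* is a sequence of graphs $U_0\subseteq U_1\subseteq\cdots$, in which every vertex is a *copy* of a vertex of $X$. A set $S$ of vertices of $U_t$ is *admissible* for $x\in V(X)$ if

1. each member of $S$ is a copy of a neighbor of $x$;
2. $|S|\le\lambda$; and
3. $S$ can be partitioned into at most $\beta$ cliques of $U_t$.

The sequence is built as follows.

- $U_0$ has one copy of each vertex of $X$ and no edges.
- For every $x\in V(X)$ and every $S\subseteq V(U_t)$ admissible for $x$, add a new copy of $x$ whose neighbors are exactly the members of $S$. The resulting graph is $U_{t+1}$.

The vertices are ordered by the step at which they appear, with ties broken arbitrarily.

**Lemma 1.** *For fixed $\beta,\lambda,T$, the graph $U_T$ is a $(\beta,\lambda)$-graph and can be built from $X$ in polynomial time. Giving each copy the color of its original turns a proper coloring of $X$ into one of $U_T$.*

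*Proof.* The earlier neighbors of each vertex form an admissible set, possibly empty. The step from $U_t$ to $U_{t+1}$ examines at most $|V(X)|(|V(U_t)|+1)^\lambda$ pairs $(x,S)$, and there are $T$ steps. Adjacent vertices are copies of adjacent vertices of $X$. ∎

Suppose that $U_T$ is properly colored. For $t\le T$, let $L_t(x)$ be the set of colors on the copies of $x$ in $U_t$. Then $|L_0(x)|=1$ and $L_t(x)\subseteq L_{t+1}(x)$. The construction gives the following *extension property*.

> If $t<T$ and $S\subseteq V(U_t)$ is admissible for $x$, then some copy of $x$ in $U_{t+1}$ is adjacent to all of $S$. Its color belongs to $L_{t+1}(x)$ and does not appear on $S$.

We also need a standard fact about matchings.

**Lemma 2.** *A graph with at least $2m$ vertices and minimum degree at least $m$ has a matching of size $m$.*

*Proof.* Suppose that a maximum matching $M$ has fewer than $m$ edges, and let $a,b$ be two unmatched vertices. All their neighbors are matched, so at least $2m$ edges join $\{a,b\}$ to matched vertices. Some edge of $M$ meets at least three of these edges. Then $a$ and $b$ are adjacent to different ends of that edge, and $M$ can be enlarged. ∎

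## 3 Ordering-Based Tests

Throughout this section $\beta\ge2$. We first handle $k=3$, and then show that each further color on the colorable side forces $\beta$ further colors on the other side.

Given a graph $G$, let $X=G\,\square\,K_3$. Its vertices are the pairs $(x,i)$ with $x\in V(G)$ and $i\in\{1,2,3\}$. The vertex $(x,i)$ is adjacent to $(x,j)$ for $j\ne i$, and to $(y,i)$ for $xy\in E(G)$.

**Lemma 3.** *Let $3\le\lambda\le2\beta$, and let $H$ be the graph $U_{6\lambda}$ in the $(\beta,\lambda)$-unfolding of $X$.*

1. *If $\chi(G)\le3$, then $\chi(H)\le3$.*
2. *If $\chi(G)>3\lambda\cdot8^\lambda$, then $\chi(H)>\lambda$.*

*Proof.* If $g:V(G)\to\mathbb Z_3$ is a proper coloring, then $(x,i)\mapsto g(x)+i$ properly colors $X$. The first part now follows from Lemma 1.

For the second part, suppose that $H$ has a proper $\lambda$-coloring. We derive a contradiction in four steps.

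*Step 1: Three stable lists.* For each $x\in V(G)$, the sum $\sum_{i}|L_t(x,i)|$ is non-decreasing in $t$ and lies between $3$ and $3\lambda$. Hence there is a $t\in\{0,2,\dots,6\lambda-2\}$ such that $L_t(x,i)=L_{t+2}(x,i)$ for all three $i$. Label $x$ by this $t$ together with the three sets $L_t(x,i)$.

There are at most $3\lambda\cdot8^\lambda$ labels, so two adjacent vertices $x,y$ of $G$ share a label $(t,A_1,A_2,A_3)$. For $i=1,2,3$ we then have
$$A_i=L_t(x,i)=L_{t+1}(x,i)=L_{t+2}(x,i)=L_t(y,i). \tag{1}$$

Let $P_i$ consist of the colors in $A_i$ that lie in neither of the other two sets. By the symmetry of the three indices, we may assume that $|P_3|\le|P_1|$. Put $\ell=|A_3|$. Since $P_1$ is disjoint from $A_3$,
$$\ell+|P_3|\le\ell+|P_1|\le\lambda\le2\beta. \tag{2}$$

*Step 2: A dense graph of color pairs.* Define a graph $\Gamma$ on the color set $A_1\cup A_2$. Two colors are adjacent in $\Gamma$ if they appear on the two ends of an edge of $U_{t+1}$ that joins a copy of $(x,1)$ to a copy of $(x,2)$. We claim that $\Gamma$ has minimum degree at least $\beta$.

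Consider $a\in A_1$; the case $a\in A_2$ is symmetric. Let $B$ be the set of neighbors of $a$ in $\Gamma$ that lie in $A_2$, and suppose that $|B|\le\beta-1$. By (1), we can choose in $U_t$ a copy of $(x,1)$ with color $a$, and one copy of $(y,2)$ for each color in $B$.

These are at most $\beta$ vertices. Their colors are distinct, so there are also at most $\lambda$ of them. Hence they form an admissible set for $(x,2)$. The extension property gives a copy of $(x,2)$ in $U_{t+1}$ that is adjacent to all of them and has a color $b\in A_2\setminus B$. But then $b$ is a neighbor of $a$ in $\Gamma$, contrary to the definition of $B$. This proves the claim.

*Step 3: A matching inside $A_3$.* Let $m=\max\{0,\ell-\beta\}$ and $W=A_3\cap(A_1\cup A_2)$. By (2),
$$|W|=\ell-|P_3|\ge2(\ell-\beta).$$
At most $2\beta-\ell$ colors lie outside $A_3$. So by Step 2, each vertex of $\Gamma[W]$ has degree at least
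$$\beta-(2\beta-\ell)=\ell-\beta$$
in $\Gamma[W]$. By Lemma 2, $\Gamma[W]$ has a matching $M$ of size $m$.

*Step 4: Blocking all of $A_3$.* For each edge of $M$, take both ends of an edge of $U_{t+1}$ that witnesses it. For each of the $\ell-2m$ colors of $A_3$ missed by $M$, take a copy of $(y,3)$ in $U_t$ with that color.

The resulting set $S$ has $\ell\le\lambda$ vertices and carries every color of $A_3$. It is partitioned into
$$m+(\ell-2m)=\ell-m\le\beta$$
cliques. Its members are copies of $(x,1)$, $(x,2)$ and $(y,3)$, all of which are neighbors of $(x,3)$. So $S\subseteq V(U_{t+1})$ is admissible for $(x,3)$. The extension property now gives a color in $L_{t+2}(x,3)\setminus A_3$, which contradicts (1). ∎

To pass to larger $k$, we need $\beta$ vertices that share a color when $\chi(G)$ is small, but must all differ when $\chi(G)$ is large. Let $Q$ be the graph $U_{\beta-1}$ in the $(\beta,\lambda)$-unfolding of $G$ itself.

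**Lemma 4.** *If $\chi(G)>\beta\lambda^\beta$, then in every proper $\lambda$-coloring of $Q$, some vertex of $G$ has $\beta$ copies with distinct colors.*

*Proof.* Suppose not. Then for each $x$, the $\beta$ nested sets $L_0(x),\dots,L_{\beta-1}(x)$ have sizes between $1$ and $\beta-1$. So $L_t(x)=L_{t+1}(x)$ for some $t<\beta-1$. Label $x$ by $(t,L_t(x))$.

There are at most $(\beta-1)\lambda^{\beta-1}$ labels, so two adjacent vertices $x,y$ share a label $(t,A)$. Choose one copy of $y$ in $U_t$ for each color in $A$. These are at most $\min\{\beta-1,\lambda\}$ vertices, so they form an admissible set for $x$. The extension property gives a color in $L_{t+1}(x)\setminus A$, but this set is empty. ∎

Let $\lambda\ge\beta$, and let $H$ be a $(\beta,\lambda-\beta)$-graph. The *lift* of $H$ over $G$ is the graph $H^+$ built as follows.

- Start with $Q$.
- For each $x\in V(G)$ and each set $S$ of exactly $\beta$ copies of $x$ in $Q$, add a new graph $H_S$ isomorphic to $H$. Join every vertex of $H_S$ to every vertex of $S$.

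The vertices of $Q$ come first in the ordering, and each $H_S$ keeps the ordering of $H$. For fixed $\beta$ and $\lambda$ the construction takes polynomial time.

**Lemma 5.** *The lift $H^+$ is a $(\beta,\lambda)$-graph with the following properties.*

1. *If $\chi(G)\le k$ and $\chi(H)\le k-1$, then $\chi(H^+)\le k$.*
2. *If $\chi(G)>\beta\lambda^\beta$ and $\chi(H)>\lambda-\beta$, then $\chi(H^+)>\lambda$.*

*Proof.* The vertices of $Q$ gain no earlier neighbors. The earlier neighbors of a vertex of $H_S$ are the $\beta$ vertices of $S$ and at most $\lambda-\beta$ vertices of $H_S$. Partition the latter into $\beta$ cliques, some possibly empty, and add one vertex of $S$ to each. The enlarged sets are still cliques. So $H^+$ is a $(\beta,\lambda)$-graph.

For the first property, color $Q$ with $k$ colors as in Lemma 1. Each set $S$ is then monochromatic, and $H_S$ can use the other $k-1$ colors.

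For the second, consider a proper $\lambda$-coloring of $H^+$. By Lemma 4, some set $S$ carries $\beta$ distinct colors. Then $H_S$ is properly colored with the remaining $\lambda-\beta$ colors, a contradiction. ∎

Lemmas 3 and 5 give the main result.

**Theorem 1.** *Let $\beta\ge2$, $k\ge3$ and $k\le\lambda\le\beta(k-1)$. Given a $(\beta,\lambda)$-graph $H$ with its ordering, it is NP-hard to distinguish $\chi(H)\le k$ from $\chi(H)=\lambda+1$. Consequently, unless P = NP, the threshold at $k$ for orderings with BLIN at most $\beta$ is $\beta(k-1)+1$.*

*Proof.* Let $G$ be an instance of Fact 1 with $C=\max\{3\lambda\cdot8^\lambda,\beta\lambda^\beta\}$. For $3\le q\le\lambda$, define a $(\beta,q)$-graph $H(q)$ recursively.

- If $q\le2\beta$, it is the graph of Lemma 3, with $q$ in place of $\lambda$.
- If $q>2\beta$, it is the lift of $H(q-\beta)$ over $G$. Here $q-\beta\ge3$.

The recursion has constant depth, so $H(\lambda)$ is built in polynomial time. By induction and Lemmas 3 and 5,
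$$\chi(G)\le3\ \Longrightarrow\ \chi(H(q))\le\max\{3,\lceil q/\beta\rceil+1\},$$
$$\chi(G)>C\ \Longrightarrow\ \chi(H(q))>q .$$
Take $q=\lambda$. In the first case $H(\lambda)$ is $k$-colorable, because $\lceil\lambda/\beta\rceil\le k-1$. In the second case its chromatic number is exactly $\lambda+1$, because it is inductively feasible for $\lambda+1$ colors.

So unless P = NP there is no $(k,\lambda)$-test with $\lambda\le\beta(k-1)$, whereas inductive feasibility is a $(k,\beta(k-1)+1)$-test. ∎

The theorem can also be read with $\lambda\ge3$ fixed. Unless P = NP, the largest $k$ that admits a $(k,\lambda)$-test is
$$\max\{2,\lceil\lambda/\beta\rceil\}.$$
Inductive feasibility attains $\lceil\lambda/\beta\rceil$, and a bipartiteness check attains $2$. Taking $\beta=\lambda$ also shows that, for every $\lambda\ge3$, it is NP-hard to $\lambda$-color a 3-colorable $\lambda$-degenerate graph.

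The use of Fact 1 cannot be avoided, since the case $k=3$ of Theorem 1 implies it. The asymptotic factor $\beta$, however, follows from older results. By [8], for each $j\ge4$ it is NP-hard to distinguish $\chi\le j$ from $\chi\ge\binom{j}{\lfloor j/2\rfloor}$. Choose $k_0\ge4$ such that $\binom{j}{\lfloor j/2\rfloor}>\beta(\beta j)^\beta$ for all $j>k_0$, and reduce one 3SAT formula to an instance $G_j$ of each of these problems. Starting from a single vertex, lift over $G_{k_0+1},\dots,G_k$ in turn, using $\lambda=\beta(j-k_0)$ at step $j$. By Lemma 5, it is NP-hard to distinguish $\chi\le k$ from $\chi>\beta(k-k_0)$, where $k_0$ depends only on $\beta$.

## 4 Orientation-Based Tests

Suppose that the input comes with an orientation with ILIN at most $\gamma$, and put $d=\gamma(k-1)$. Consider the following test.

1. Reject if some vertex has more than $d$ in-neighbors.
2. Reject if there is a clique of size $k+1$.
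3. Otherwise accept.

Every $k$-colorable input is accepted. In an accepted input, every vertex set $Z$ spans at most $d|Z|$ edges.

For fixed $k$ and large $d$, an accepted input is $(1+o(1))d$-colorable by a theorem of Kostochka and Stiebitz [7]. We give a short proof of a quantitative version. Like theirs, it rests on a list-coloring bound for graphs without large cliques.

**Fact 2** ([2, Theorem 1.6]). *There are absolute constants $C_0$ and $\Delta_0$ such that, for $\Delta\ge\Delta_0$ and $k\ge2$, every graph with maximum degree at most $\Delta$ and no clique of size $k+1$ has list chromatic number at most $C_0\Delta\sqrt{\ln k/\ln\Delta}$.*

**Lemma 6.** *Let $0<\varepsilon\le1$, and let $H$ be a non-empty graph in which every vertex set $Z$ spans at most $d|Z|$ edges. Then there is a non-empty vertex set $B$ such that each $v\in B$ has degree at most $6d/\varepsilon$ and has at most $(1+\varepsilon/2)d$ neighbors outside $B$.*

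*Proof.* Let $n=|V(H)|$, and let $Z_0$ be the set of vertices of degree greater than $6d/\varepsilon$. The degrees sum to at most $2dn$, so $|Z_0|<\varepsilon n/3$.

Start with $Z=Z_0$. While some vertex outside $Z$ has more than $(1+\varepsilon/2)d$ neighbors in $Z$, add it to $Z$. Counting the edges inside the final set $Z$ gives
$$(1+\varepsilon/2)\,d\,(|Z|-|Z_0|)\le d|Z| .$$
Hence $|Z|\le(1+2/\varepsilon)|Z_0|\le3|Z_0|/\varepsilon<n$, and $B=V(H)\setminus Z$ has the required properties. ∎

**Theorem 2.** *Let $k\ge3$, and consider orientations with ILIN at most $\gamma$.*

1. *If $\gamma\ge2$ and P ≠ NP, the threshold at $k$ is at least $\gamma(k-1)+1$.*
2. *There is an absolute constant $c$ such that the threshold at $k$ is at most $\lceil(1+\varepsilon)\gamma(k-1)\rceil$ whenever $0<\varepsilon\le1$ and $\gamma\ge k^{c/\varepsilon^4}$.*

*Proof.* Directing every edge from its earlier end to its later end turns an ordering with BLIN at most $\gamma$ into an orientation with ILIN at most $\gamma$. So the first part follows from Theorem 1.

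For the second part, choose $c\ge144C_0^2$ with $3^c\ge\Delta_0$. Let $\lambda=\lceil(1+\varepsilon)d\rceil$ and $\Delta=\lfloor6d/\varepsilon\rfloor$, so that $\Delta\ge d\ge\gamma\ge\Delta_0$. We show by induction on the number of vertices that every accepted input $H$ is $\lambda$-colorable.

Take $B$ from Lemma 6. The graph $H-B$ is also accepted, so it can be colored by induction. Each $v\in B$ then has at least $\varepsilon d/2$ colors that are unused on its neighbors outside $B$. By Fact 2, the list chromatic number of $H[B]$ is at most
$$C_0\,\frac{6d}{\varepsilon}\sqrt{\frac{\ln k}{\ln\gamma}}\ \le\ C_0\,\frac{6d}{\varepsilon}\cdot\frac{\varepsilon^2}{12C_0}\ =\ \frac{\varepsilon d}{2}.$$
Hence the coloring extends to $B$. ∎

The two bounds agree up to a factor $1+o(1)$ when $\log k=o(\log\gamma)$. The test only decides; we do not claim that it constructs the coloring. The threshold remains undetermined when $k$ is large compared with $\gamma$.

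## 5 Tests for Cocomparability Groups

Suppose that the input comes with a partition into $\mu$ groups, each inducing a cocomparability graph. We show that coloring the groups separately is optimal, even when each group is a disjoint union of cliques. Such a union is a cocomparability graph, as is seen by listing its cliques one after another.

Given $G$, define a graph $H$ on the triples $(x,i,j)$ with $x\in V(G)$, $i\in\mathbb Z_k$ and $1\le j\le\mu$. It has two kinds of edges.

- $(x,i,j)$ is adjacent to $(x,i',j')$ whenever $i\ne i'$.
- $(x,i,j)$ is adjacent to $(y,i,j')$ whenever $xy\in E(G)$ and $j\ne j'$.

The $j$-th group consists of the triples with last coordinate $j$. It induces a disjoint union of cliques of size $k$.

**Lemma 7.** *If $\chi(G)\le k$, then $\chi(H)\le k$. If $\chi(G)>(\mu k)^{\mu k}$, then $\chi(H)=\mu k$.*

*Proof.* If $g:V(G)\to\mathbb Z_k$ is a proper coloring, then $(x,i,j)\mapsto g(x)+i$ properly colors $H$.

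In any case $H$ is $\mu k$-colorable. Let $f$ be a proper coloring with at most $\mu k$ colors, and label each $x\in V(G)$ by the table $(f(x,i,j))_{i,j}$. If $\chi(G)>(\mu k)^{\mu k}$, then two adjacent vertices $x,y$ have the same table.

Entries of this table with different $i$ differ, because of the edges of the first kind. For $j\ne j'$, the edges of the second kind give
$$f(x,i,j)\ne f(y,i,j')=f(x,i,j').$$
So all $\mu k$ entries are distinct. ∎

Lemma 7 and Fact 1 give the lower bound in the next theorem. The upper bound was noted in Section 1.

**Theorem 3.** *Let $\mu\ge2$ and $k\ge3$. Unless P = NP, the threshold at $k$ for graphs partitioned into $\mu$ cocomparability graphs is $\mu k$.*

## 6 Applications

Our first consequence concerns the use of extra colors in **λ-MWCS**.

**Corollary 1.** *Let $\beta\ge2$ and $k\ge3$, and suppose that P ≠ NP. For inputs with an ordering of BLIN at most $\beta$, no polynomial-time algorithm always returns a $\beta(k-1)$-colorable set that weighs as much as the heaviest $k$-colorable set. This holds even for unit weights.*

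*Proof.* Apply such an algorithm to the instances of Theorem 1 with $\lambda=\beta(k-1)$. It must return the whole vertex set when $\chi(H)\le k$, and it cannot do so when $\chi(H)=\lambda+1$. ∎

Theorem 1 also settles the approximability of coloring. The ratio $(\beta(k-1)+1)/k$ tends to $\beta$ as $k$ grows. So for $\beta\ge2$, the $\beta$-approximation of [11] cannot be improved to $\beta-\varepsilon$ for any $\varepsilon>0$ unless P = NP.

In a wireless network, the vertices are communication requests, the edges are conflicts and the colors are channels. A $(k,\lambda)$-test is then an admission rule for $\lambda$ channels. It never admits an infeasible set of requests, and it admits every set that would fit on $k$ channels.

For bidirectional requests in the plane, [10] lists orderings with BLIN at most 23 in general, at most 8 for symmetric interference radii, and at most 6 for uniform radii. With uniform radii, for example, inductive feasibility admits every set that fits on $\lceil\lambda/6\rceil$ channels. By Theorem 1, when $\lambda>6$ no polynomial-time rule that relies only on this BLIN bound can extend the guarantee to one more channel, unless P = NP. Theorem 3 gives the corresponding limit for rules that rely only on a partition into cocomparability groups. Our hard instances are not claimed to be geometric. Better admission rules may therefore exist in the plane, but they must use further properties of the conflict graph.

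## References

1. M. Bentert, R. van Bevern, and R. Niedermeier. Inductive $k$-independent graphs and $c$-colorable subgraphs in scheduling: A review. arXiv:1712.06481.
2. M. Bonamy, T. Kelly, P. Nelson, and L. Postle. Bounding $\chi$ by a fraction of $\Delta$ for graphs without large cliques. arXiv:1803.01051.
3. Fei, Minzer, and Wang. Proof of the 4-to-1 Games Conjecture with perfect completeness, 2026, Corollary 1.7. Cited here after [9].
4. V. Guruswami and S. Khanna. On the hardness of 4-coloring a 3-colorable graph. *SIAM Journal on Discrete Mathematics* 18(1):30–40, 2004.
5. V. Guruswami and S. Sandeep. $d$-to-1 hardness of coloring 3-colorable graphs with $O(1)$ colors. *Proc. ICALP* 2020.
6. F. Kammer and T. Tholey. Approximation algorithms for intersection graphs. *Algorithmica* 68(2):312–336, 2014.
7. A. V. Kostochka and M. Stiebitz. On the number of edges in colour-critical graphs and hypergraphs. *Combinatorica* 20(4):521–530, 2000.
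8. A. Krokhin, J. Opršal, M. Wrochna, and S. Živný. Topology and adjunction in promise constraint satisfaction. *SIAM Journal on Computing* 52(1):38–79, 2023.
9. OpenAI. Hardness of finding large independent sets in three-colorable graphs. Preprint, September 2026, github.com/openai/math.
10. P.-J. Wan, H. Yuan, X. Mao, J. Wang, and Z. Wang. Maximum-weighted λ-colorable subgraph: Revisiting and applications. *Proc. WASA* 2017.
11. Y. Ye and A. Borodin. Elimination graphs. *ACM Transactions on Algorithms* 8(2):14:1–14:23, 2012.
12. A. A. Zykov. On some properties of linear complexes. *Matematicheskii Sbornik* 24(66):163–188, 1949.
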